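\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1truein]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\title[Rough fOU process under quantized observations]{Minimax Estimation of the Mean of Ergodic Rough Fractional Ornstein-Uhlenbeck Process under Quantized Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
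When the Hurst parameter satisfies $H<1/2$, the mean of the ergodic fractional Ornstein-Uhlenbeck process $X$ can be estimated from a continuous record of length $T$ at the rate $T^{1-H}$. We determine how much of this gain over $\sqrt T$ remains when the values of $X$ are rounded to a closed set $\Lambda$ of thresholds. For known $H$ and volatility, and uniformly over time-independent sets $\Lambda$ containing two separated points of a fixed bounded interval, the local minimax mean squared error is of order $T^{2H-2}+D/T$, where $D$ is the stationary mean of $\mathrm{dist}(X_t,\Lambda)^{2+1/H}$. The efficiency bound of Chiba and Takabatake remains attainable if and only if $T^{1-2H}D\to0$. In particular, one fixed interval of unresolved values, however short or remote, reduces the minimax rate to $\sqrt T$.
\end{abstract}

\maketitle

\section{Introduction}
Let $X^\theta$ be the ergodic fractional Ornstein-Uhlenbeck (fOU) process
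\begin{equation}\label{sde}
\mathrm{d}X^\theta_t=-\alpha(X^\theta_t-\mu)\dd t+\sigma\dd B^H_t,\qquad X^\theta_0=x_0,\qquad t\in[0,T],
\end{equation}
driven by a fractional Brownian motion with Hurst parameter $H\in(0,1/2)$. The constants $H$, $\sigma>0$ and $x_0$ are known, and $\theta=(\alpha,\mu)\in(0,\infty)\times\R$ is to be estimated as $T\to\infty$. Put $\gamma:=\alpha\mu$. For an exactly observed path, Chiba and Takabatake \cite{CT} showed that the asymptotically efficient variances for $\alpha$, $\gamma$ and $\mu$ are respectively
\begin{equation}\label{CTbounds}
\frac{2\alpha}{T},\qquad\frac{2\gamma^2}{\alpha T},\qquad v_T(\alpha):=\frac{\sigma^2\lambda_H}{\alpha^2}\,T^{2H-2},
\end{equation}
where $\lambda_H:=2H\Gamma(3-2H)\Gamma(H+1/2)/\Gamma(3/2-H)$. Thus $\mu$ can be estimated at a faster rate than the other two parameters.

We ask how far these results extend to a path whose values are recorded with limited resolution. Given a closed set $\Lambda\subset\R$ of thresholds, we observe
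\begin{equation}\label{record}
\big(Q_\Lambda(X^\theta_t)\big)_{t\in[0,T]},\qquad Q_\Lambda(x):=\sup\{y\in\Lambda:y\le x\},
\end{equation}
with $\sup\emptyset=-\infty$. This covers rounding, converters with finitely many levels, sensors with a dead zone and sensors that saturate. The experiment of \cite{CT} is the case $\Lambda=\R$.

Discretization in \emph{time} is known to affect the fast rate. With a fixed sampling step, the efficient rate for $\mu$ is the square root of the sample size \cite{TYZ}. With a step that tends to zero fast enough, the sample mean has the rate $T^{1-H}$ \cite{Dou}. Discretization in \emph{space} has been studied for the volatility of diffusions \cite{DJ,Ros}. For the mean of a Gaussian process, the closest results that we know concern time averages of a function of the process. Under long memory, the fraction of time spent above one level is asymptotically an affine function of the sample mean, so even a very coarse record keeps the rate \cite{DT,Ber}. In contrast, a nonlinear function of an antipersistent process typically has short memory, and its averages converge at the rate $\sqrt T$ \cite{BM,DG}. This gives no lower bound for other estimators. The record \eqref{record} reveals the exact value of the path whenever it crosses a threshold, and an estimator may use the whole configuration of these crossings. We know of no earlier bound on the information about $\mu$ in \eqref{record} other than the one inherited from the full path.

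The quantity that governs the answer is
\begin{equation}\label{defD}
D_\theta(\Lambda):=\int_\R\mathrm{dist}(x,\Lambda)^{2+1/H}\varphi_\theta(x)\dd x,
\end{equation}
where $\varphi_\theta$ is the stationary density. For sets $\Lambda$ containing two separated points of a fixed bounded interval, we prove (1)~a lower bound for all estimators of $\mu$, (2)~an upper bound of the same order, and (3)~that the first two variances in \eqref{CTbounds} are attained locally as soon as $D_\theta(\Lambda)\to0$, however slowly. The lower bound is
\begin{equation}\label{introlower}
\sup_{|\theta-\theta_0|\le1/\log T}\E_\theta[(\widehat\mu_T-\mu)^2]\ge(1-o(1))\,v_T(\alpha_0)+c\,\frac{D_{\theta_0}(\Lambda)}{T},
\end{equation}
uniformly in $\Lambda$, with $c>0$. It follows that the efficient variance for $\mu$ is attainable along sets $\Lambda_T$ if and only if
\begin{equation}\label{criterion}
T^{1-2H}D_{\theta_0}(\Lambda_T)\to0.
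\end{equation}
For every fixed $\Lambda\neq\R$ with at least two points, the rates for $\mu$ and $\gamma$ are therefore the same. For rounding, \eqref{criterion} says that the step is $o(T^{-H(1-2H)/(1+2H)})$. We do not identify the best constant $c$ in \eqref{introlower}.

To prove \eqref{introlower}, we bound the Fisher information without computing the likelihood. A path at distance $\eps$ from $\Lambda$ can be pushed upwards during a time of order $\eps^{1/H}$ with no change in the record. Superposing such pushes over all times and scales gives an invisible random perturbation whose expectation is a constant shift. A shift of $\mu$ thus has the same first-order effect on the data as a \emph{centered} perturbation, whose cost grows only linearly in $T$. Writing a score as the conditional expectation of a Gaussian divergence is an idea of Gobet \cite{Gob}. Shifts adapted to hard constraints appear in statistical mechanics, for example in \cite{Ric}. The upper bound uses quadrature rules with nodes in $\Lambda$, and follows the principle of Krieg and Sonnleitner \cite{KS} that the quality of a set of nodes is measured by an integral norm of its distance function.

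Sections~\ref{sec:notation} and~\ref{sec:prelim} collect notation and facts on the fOU process. The theorems are stated in Section~\ref{sec:main}, applied to particular sensors in Section~\ref{sec:examples}, and proved in Section~\ref{sec:proofs}.

\section{Notation}\label{sec:notation}
Fix a compact rectangle $\Theta\subset(0,\infty)\times\R$, an interior point $\theta_0=(\alpha_0,\mu_0)$ of $\Theta$, and a number $K\ge1$. Put $\gamma_0:=\alpha_0\mu_0$. We always take $\theta\in\Theta$ and $T$ large.
\begin{enumerate}
\item We write $p:=2+1/H>4$, $d(x):=\mathrm{dist}(x,\Lambda)$, $D_\theta:=D_\theta(\Lambda)$ and $\tau:=T^{1/4}$. We fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
\item A \emph{$\Lambda$-estimator} is a Borel functional on $C[0,T]$ that takes the same value on any two paths with the same record \eqref{record}. The local minimax risk is
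\[
\mathcal R_T(\Lambda):=\inf_{\widehat\mu_T}\ \sup_{|\theta-\theta_0|\le1/\log T}\E_\theta[(\widehat\mu_T-\mu)^2],
\]
where the infimum is over $\Lambda$-estimators. To \emph{truncate} an estimator is to project it on the corresponding side of $\Theta$. This never increases its error.
\item The Fourier transform is $\widehat g(\lambda):=\int e^{-i\lambda t}g(t)\dd t$, and $\|\cdot\|_a$ is the norm of $L^a(\R)$. We set $c_H:=\Gamma(2H+1)\sin(\pi H)/(2\pi)$.
\end{enumerate}
The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $H,\sigma,x_0,\Theta$ and $K$. Unless stated otherwise, $o(1)$ refers to $T\to\infty$ and is uniform in $\theta$, in $\Lambda$ and in the estimator.

\section{Preliminary Results on the fOU Process}\label{sec:prelim}
\subsection{Stationary Solution}
Let $Z_t:=\sigma\int_{-\infty}^te^{-\alpha(t-s)}\dd B^H_s$ and $\bar X:=\mu+Z$, so that
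\[
X^\theta_t=\bar X_t+e^{-\alpha t}(x_0-\bar X_0).
\]
The process $Z$ is centered, stationary and Gaussian. Its variance is $s_\alpha^2=\sigma^2H\Gamma(2H)\alpha^{-2H}$, and its correlation function $r$ is given by
\[
s_\alpha^2r(t)=\int e^{it\lambda}f_\alpha(\lambda)\dd\lambda,\qquad f_\alpha(\lambda):=\sigma^2c_H\frac{|\lambda|^{1-2H}}{\alpha^2+\lambda^2};
\]
see \cite{CKM}. We have
\begin{equation}\label{cov}
|r(t)|\lesssim(1+|t|)^{2H-2},\quad\E[(Z_t-Z_0)^2]\le\sigma^2|t|^{2H},\quad1-|r(t)|\gtrsim(|t|\wedge1)^{2H}.
\end{equation}
The first bound is in \cite{CKM}. The second follows from $f_\alpha\le\sigma^2c_H|\lambda|^{-1-2H}$ and is an asymptotic equality as $t\to0$. Since $|r(t)|<1$ for $t\ne0$, the third follows. The constants are uniform because $r$ is a function of $\alpha t$.

Let $a_n(g)$, $n\ge0$, be the coefficients of $g\in L^2(\varphi_\theta)$ in the orthonormal Hermite polynomials of $(x-\mu)/s_\alpha$. By Mehler's formula, $g(\bar X)$ has covariance function $\sum_{n\ge1}a_n(g)^2r^n$. By \eqref{cov}, $\int|r|^n\lesssim n^{-1/(2H)}$. Hence Young's inequality gives, for compactly supported $w\in L^2$,
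\begin{equation}\label{var}
\Var\Big[\int w(t)g(\bar X_t)\dd t\Big]\lesssim\|w\|_2^2\sum_{n\ge1}n^{-1/(2H)}a_n(g)^2.
\end{equation}

For $u\ge0$ and a fixed exponent $a\ge0$, the density $\varphi_\theta$ of $\mathcal N(\mu,s_\alpha^2)$ satisfies
\begin{equation}\label{dens}
\varphi_\theta(u+y)\asymp\varphi_\theta(u)\ \text{ for }0\le y\le\frac1{1+u},\qquad
\int_0^\infty y^a\varphi_\theta(u+y)\dd y\lesssim\frac{\varphi_\theta(u)}{(1+u)^{a+1}}.
\end{equation}
The second bound follows from $\varphi_\theta(u+y)\lesssim\varphi_\theta(u)e^{-(1+u)y/s_\alpha^2}$. The mirror images of \eqref{dens} hold on the negative half-line.

\subsection{Cameron-Martin Space and Divergence}
The Cameron-Martin space $\HH$ consists of the functions $h(t)=\E[\xi Z_t]$ with $\xi$ in the closed linear span of $Z$. We write $W(h):=\xi$ and $\|h\|_\HH^2:=\E[\xi^2]$. Every Schwartz function $g$ belongs to $\HH$, with $\|g\|_\HH^2=(2\pi)^{-2}\int|\widehat g|^2/f_\alpha$. Therefore
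\begin{equation}\label{norm}
\|g\|_\HH\lesssim\|g\|_1+\|g'\|_2,\qquad
\|g\|_\HH^2\lesssim\int_{-1}^1|\widehat g(\lambda)|^2|\lambda|^{2H-1}\dd\lambda+\mathcal E(g),
\end{equation}
where
\[
\mathcal E(g):=\iint\frac{(g(s)-g(t))^2}{|s-t|^{2+2H}}\dd s\dd t
\]
is a constant multiple of $\int|\widehat g|^2|\lambda|^{1+2H}\dd\lambda$. For $h^*(t):=\sup_{|u-t|\le1}|h(u)|$ we also have
\begin{equation}\label{hstar}
\|h^*\|_2\lesssim\|h\|_\HH.
\end{equation}
Indeed, let $t_n$ maximize $|h|$ on $[n-1,n+2]$. For a finitely supported sequence $(b_n)$, the summable bound in \eqref{cov} gives
\[
\Big(\sum b_nh(t_n)\Big)^2\le\|h\|_\HH^2\Var\Big[\sum b_nZ_{t_n}\Big]\lesssim\|h\|_\HH^2\sum b_n^2.
\]
Thus $\|h^*\|_2^2\le\sum h(t_n)^2\lesssim\|h\|_\HH^2$.

We use the following standard facts, for which see \cite[Chapters 4 and 5]{Bog} and \cite[Section 1.3]{Nua}. Let $F$ be a functional of $\bar X$ that is Lipschitz for the supremum norm on a compact interval. It has a Malliavin gradient $\nabla F\in\HH$, and $\partial_hF:=\langle\nabla F,h\rangle_\HH$ is almost surely its derivative in the direction $h$. The Poincar\'e inequality states that $\Var[F]\le\E\|\nabla F\|_\HH^2$. If $\|\nabla F\|_\HH\le L$, then $\mathbb P[|F-\E F|>z]\le2e^{-z^2/(2L^2)}$. For a finite sum $U=\sum_iF_i\psi_i$ with such functionals $F_i$ and with $\psi_i\in\HH$, the divergence
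\[
\delta(U):=\sum_i\big(F_iW(\psi_i)-\partial_{\psi_i}F_i\big)
\]
satisfies
\begin{equation}\label{div}
\E[\delta(U)W(h)]=\E\langle U,h\rangle_\HH,\qquad
\E[\delta(U)^2]=\E\|U\|_\HH^2+\sum_{i,i'}\E[\partial_{\psi_{i'}}F_i\,\partial_{\psi_i}F_{i'}].
\end{equation}

The next lemma removes the effect of the initial value.
\begin{lemma}\label{lem:initial}
There is a continuous map $\Psi:C(\R)\to C[0,T]$, not depending on $\mu$, with the following properties. On $[0,\tau]$, $\Psi(\omega)$ depends only on $\omega|_{[0,\tau]}$. On $[\tau,T]$, $\Psi(\omega)=\omega$. The laws of $\Psi(\bar X)$ and $X^\theta$ are at total variation distance $O(e^{-\alpha\tau})$.
\end{lemma}
\begin{proof}
Let $g(t):=\chi(t-\tau+1)e^{-\alpha t}$ and $\Psi(\omega)_t:=\omega_t+(e^{-\alpha t}-g(t))(x_0-\omega_0)$. Since $g(0)=0$, we have $X^\theta=\Psi(\bar X+(x_0-\bar X_0)g)$, and $W(g)$ is independent of $\bar X_0$. The Cameron-Martin formula, applied conditionally on $\bar X_0$, bounds the distance by $\E|x_0-\bar X_0|\,\|g\|_\HH$. By \eqref{norm}, this is $O(e^{-\alpha\tau})$.
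\end{proof}

\subsection{Optimal Weights for an Exact Record}
For an interval $I=[a,b]$, let $w_I$ be the probability density on $I$ proportional to $((t-a)(b-t))^{1/2-H}$. The variable $\int w_I\dd B^H$ has variance $\lambda_H|I|^{2H-2}$. Its covariance with $B^H_t-B^H_s$ is $\lambda_H|I|^{2H-2}(t-s)$ for $s,t\in I$; see \cite[Sections 2 and 3]{NVV}. In spectral form,
\begin{equation}\label{weights}
c_H\int\widehat w_I(\lambda)\overline{\widehat g(\lambda)}\,|\lambda|^{1-2H}\dd\lambda=\lambda_H|I|^{2H-2}\int g(t)\dd t
\end{equation}
for $g=w_I$ and for every smooth real $g$ supported in $I$.

\begin{lemma}\label{lem:exact}
There is $h_T\in\HH$ with $h_T=1$ on $[0,T]$ and $\|h_T\|_\HH^{-2}=(1+o(1))v_T(\alpha)$.
\end{lemma}
\begin{proof}
Let $I:=[-1,T+1]$ and $v:=\lambda_H|I|^{2H-2}$. Let $\zeta$ be a smooth even probability density supported in $[-1,1]$, and define $h_T$ by
\[
W(h_T):=\frac1{\sigma^2v}\int\big(w_I*(\alpha^2\zeta-\zeta'')\big)(t)Z_t\dd t.
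\]
Then $h_T(t)=c_Hv^{-1}\int\widehat w_I\widehat\zeta e^{it\lambda}|\lambda|^{1-2H}\dd\lambda$, which equals $1$ on $[0,T]$ by \eqref{weights}. Moreover,
\[
\sigma^2v\|h_T\|_\HH^2=\int(\alpha^2+\lambda^2)|\widehat\zeta(\lambda)|^2\,\frac{c_H}{v}|\widehat w_I(\lambda)|^2|\lambda|^{1-2H}\dd\lambda.
\]
The function $(\alpha^2+\lambda^2)|\widehat\zeta|^2$ is bounded and continuous. It is integrated against a fixed probability measure contracted by the factor $1/|I|$, so the integral tends to $\alpha^2$.
\end{proof}

\section{Main Results}\label{sec:main}
We first specify the sets of thresholds under consideration.
\begin{assumption}\label{ass}
The set $\Lambda\subset\R$ is closed and contains two points $y_1,y_2\in[-K,K]$ with $y_2-y_1\ge1/K$.
\end{assumption}
\begin{remark}
The set may depend on $T$, but it is known, nonrandom and constant during the observation period. No regularity of its gaps is required. Assumption~\ref{ass} implies $d(x)\le|x|+K$, and hence $D_\theta\lesssim1$.
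\end{remark}

The lower bound holds even when $\alpha$ is known.
\begin{theorem}\label{thm:lower}
Let $H\in(0,1/2)$. For every $\Lambda$ satisfying Assumption~\ref{ass} and every $\Lambda$-estimator $\widehat\mu_T$,
\[
\sup_{|\mu-\mu_0|\le1/\log T}\E_{(\alpha_0,\mu)}[(\widehat\mu_T-\mu)^2]\ge(1-o(1))\,v_T(\alpha_0)+c\,\frac{D_{\theta_0}(\Lambda)}T.
\]
\end{theorem}

It is matched by an estimator that uses neither $\alpha$ nor $\theta_0$.
\begin{theorem}\label{thm:upper}
Let $H\in(0,1/2)$. For every $\Lambda$ satisfying Assumption~\ref{ass} there is a $\Lambda$-estimator $\widehat\mu_T$ such that, for all $\theta\in\Theta$,
\[
\E_\theta[(\widehat\mu_T-\mu)^2]^{1/2}\le(1+o(1))\,v_T(\alpha)^{1/2}+C\Big(\frac{D_\theta(\Lambda)}T\Big)^{1/2}.
\]
There is also a $\Theta$-valued $\Lambda$-estimator $\widetilde\theta_T$ with $\E_\theta[|\widetilde\theta_T-\theta|^2]\lesssim1/T$ on $\Theta$.
\end{theorem}

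\begin{corollary}\label{cor}
Let $H\in(0,1/2)$. Uniformly over the sets satisfying Assumption~\ref{ass},
\[
\mathcal R_T(\Lambda)\asymp T^{2H-2}+\frac{D_{\theta_0}(\Lambda)}T.
\]
For a family $(\Lambda_T)$ of such sets, $\mathcal R_T(\Lambda_T)/v_T(\alpha_0)\to1$ if and only if \eqref{criterion} holds.
\end{corollary}

By the last assertion of Theorem~\ref{thm:upper}, the rate $\sqrt T$ for $\alpha$ and $\gamma$ is never lost. Their efficient variances need much less than \eqref{criterion}.
\begin{theorem}\label{thm:alpha}
Let $H\in(0,1/2)$, let each $\Lambda_T$ satisfy Assumption~\ref{ass}, and suppose that $D_{\theta_0}(\Lambda_T)\to0$. With infima over $\Lambda_T$-estimators and suprema over $|\theta-\theta_0|\le1/\log T$,
\[
\varlimsup_{T\to\infty}\inf\sup\E_\theta[T(\widehat\alpha_T-\alpha)^2]\le2\alpha_0,\qquad
\varlimsup_{T\to\infty}\inf\sup\E_\theta[T(\widehat\gamma_T-\gamma)^2]\le\frac{2\gamma_0^2}{\alpha_0}.
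\]
\end{theorem}

\section{Asymptotic Efficiency for Particular Sensors}\label{sec:examples}
We now apply Corollary~\ref{cor}, with a suitable $K$ in each case. Call $(\Lambda_T)$ \emph{efficient} if $\mathcal R_T(\Lambda_T)/v_T(\alpha_0)\to1$, and put
\[
\kappa:=\frac{1-2H}p=\frac{H(1-2H)}{1+2H}.
\]

\subsection{A Dead Zone}
For fixed $a$ and $\Delta\in(0,1]$, let $\Lambda=\R\setminus(a,a+\Delta)$. Then $D_{\theta_0}\asymp\Delta^{3+1/H}$, with constants that also depend on $a$. The family is efficient if and only if $\Delta_T=o(T^{-H(1-2H)/(1+3H)})$.

Now let $S$ be any fixed Borel function that is constant on some open interval. Then $S$ is a function of $Q_\Lambda$ for one of these sets. Hence all estimators based on $(S(X^\theta_t))_{t\le T}$ satisfy
\[
\varliminf_{T\to\infty}\sup_{|\theta-\theta_0|\le1/\log T}\E_\theta[T(\widehat\mu_T-\mu)^2]>0.
\]

\subsection{Rounding}
For $\Lambda=\Delta\mathbb Z$ with $\Delta\in(0,1]$, we have $D_{\theta_0}\asymp\Delta^p$, so
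\[
\mathcal R_T(\Delta\mathbb Z)\asymp T^{2H-2}+\frac{\Delta^{2+1/H}}T.
\]
The rate $T^{1-H}$ is kept if and only if $\Delta_T=O(T^{-\kappa})$. The family is efficient if and only if $\Delta_T=o(T^{-\kappa})$.

\subsection{A Given Number of Thresholds}
Let $\Lambda$ have at most $N$ points, where $N\ge2$. Adding the points $0$ and $1$ can only decrease the risk. For the enlarged set, $d\ge1/(4N+8)$ on at least half of $[0,1]$, so $D_{\theta_0}\gtrsim N^{-p}$. Conversely, by Zador's theorem \cite[Theorem 6.2]{GL}, the minimum of $D_{\theta_0}$ over $n$-point sets is $O(n^{-p})$. Reserving two of the $N$ points for $0$ and $1$, we obtain
\[
\inf_{\#\Lambda\le N}\mathcal R_T(\Lambda)\asymp T^{2H-2}+\frac1{TN^{2+1/H}}.
\]
An efficient family with $N_T$ thresholds exists if and only if $N_T/T^\kappa\to\infty$. In other words, the number of bits of the converter must exceed $\kappa\log_2T$ by an amount tending to infinity, and this is enough.

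\subsection{Saturation}
Suppose that we observe the minimum of $X^\theta_t$ and a known ceiling $\mu_0+s_{\alpha_0}u$, where $u\ge1$. Then $\Lambda$ is a half-line and $D_{\theta_0}\asymp u^{-3-1/H}e^{-u^2/2}$. The family is efficient if and only if
\[
u_T^2-2(1-2H)\log T+(3+1/H)\log\log T\to+\infty.
\]

\section{Proof of Main Results}\label{sec:proofs}
\subsection{Preliminary Results}
Assumption~\ref{ass} is in force throughout, and $\bar X$ is realized as the coordinate process on $C(\R)$. Call two paths equivalent if they coincide on $[0,\tau]$ and have the same image under $Q_\Lambda$ on $[\tau,T]$. Let $\GG$ be the $\sigma$-algebra of Borel sets that are unions of equivalence classes. The theorems rest on two propositions, proved in Sections~\ref{sec:invisible} and~\ref{sec:recon}.

\begin{proposition}\label{prop:invisible}
Let $\Lambda\ne\R$. There are $g\in C_c^\infty(\R)$, with $g(t)=\chi(t-\tau)$ on $[0,T]$, and a random variable $Y$ such that
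\[
\E[W(g)+Y\mid\GG]=0,\qquad\E[YW(h)]=0\ \text{ for all }h\in\HH,\qquad\E[Y^2]\lesssim T/D_\theta.
\]
\end{proposition}

\begin{proposition}\label{prop:recon}
There is a Borel function $q$, not depending on $\theta$, such that $q(x)=q(x')$ whenever $Q_\Lambda(x)=Q_\Lambda(x')$. The error $e(x):=x-q(x)$ satisfies $|e(x)|\lesssim1+|x|$ and, for all $\theta\in\Theta$,
\begin{equation}\label{recon}
\int|e|^p\varphi_\theta\dd x\lesssim D_\theta,\qquad\sum_{n\ge1}n^{-1/(2H)}a_n(e)^2\lesssim D_\theta.
\end{equation}
\end{proposition}

We also need the bound
\begin{equation}\label{stable}
D_{\theta'}\lesssim D_\theta+T^{-2}\qquad\text{if }|\theta-\theta'|\le2/\log T.
\end{equation}
To see this, choose a constant $A$ such that the region $|x|>A\sqrt{\log T}$ contributes $O(T^{-2})$ to $D_{\theta'}$. On its complement, $|\log(\varphi_{\theta'}/\varphi_\theta)|\lesssim|\theta-\theta'|(1+x^2)\lesssim1$. Corollary~\ref{cor} follows directly from Theorems~\ref{thm:lower} and~\ref{thm:upper} and \eqref{stable}.

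\subsection{Proof of Theorem~\ref{thm:lower}}
Fix $\alpha=\alpha_0$ and truncate $\widehat\mu_T$. By Lemma~\ref{lem:initial}, its risk differs by $O(e^{-\alpha_0\tau})$ from that of $\widehat\mu_T(\Psi(\bar X))$, which is $\GG$-measurable. It suffices to treat the stationary experiment in which $\GG$ is observed.

Let $h\in\HH$ equal $1$ on $[0,T]$. By the Cameron-Martin formula, the likelihood ratio of $\mu+u$ to $\mu$ on $\GG$ is
\[
\E\big[\exp\big(uW(h)-u^2\|h\|_\HH^2/2\big)\bigm|\GG\big].
\]
Using a regular conditional law of $W(h)$, we get a version that is positive and smooth in $u$. The score at $\mu$ is $S=\E[W(h)\mid\GG]$, whichever such $h$ is used. Write $\mathcal I_T(\mu):=\E[S^2]$.

Suppose that $\Lambda\ne\R$. Take $g$ and $Y$ from Proposition~\ref{prop:invisible}, and let $g_0(t):=\chi(t+1)-\chi(t-\tau)$. Then $g+g_0=1$ on $[0,T]$, and $\|g_0\|_\HH\lesssim\tau$ by \eqref{norm}. With $h_T$ from Lemma~\ref{lem:exact}, we have two representations of the score:
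\[
S=\E[W(h_T)\mid\GG],\qquad S=\E[W(g+g_0)\mid\GG]=\E[W(g_0)-Y\mid\GG].
\]
Average them with weights $1-\beta$ and $\beta$, where $\beta\in[0,1]$. Since $Y$ is orthogonal to $W(h_T)$,
\[
\mathcal I_T(\mu)^{1/2}\le\big((1-\beta)^2\|h_T\|_\HH^2+\beta^2CT/D_\theta\big)^{1/2}+C\tau.
\]
The minimum over $\beta$ of the first term is $B^{-1/2}$, where $B:=\|h_T\|_\HH^{-2}+D_\theta/(CT)$. As $B\lesssim1/T$, we have $\tau B^{1/2}=o(1)$. Hence
\begin{equation}\label{fisher}
\mathcal I_T(\mu)^{-1}\ge(1-o(1))\,v_T(\alpha_0)+cD_\theta/T.
\end{equation}
If $\Lambda=\R$, then $D_\theta=0$ and \eqref{fisher} follows from the first representation alone.

For $|\mu-\mu_0|\le1/\log T$, \eqref{stable} allows us to replace $D_\theta$ by $D_{\theta_0}$ in \eqref{fisher}, after decreasing $c$. The van Trees inequality \cite{GiL}, with the squared cosine prior on this interval, bounds the maximal risk from below by
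\[
\Big(\sup_{|\mu-\mu_0|\le1/\log T}\mathcal I_T(\mu)+\pi^2\log^2T\Big)^{-1}.
\]
The right side of \eqref{fisher} is $O(1/T)$, so the logarithmic term costs only a factor $1-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Our estimators are bounded and use only the record on $[\tau,T]$. By Lemma~\ref{lem:initial}, we may compute their risks with $\bar X$ in place of $X^\theta$. Let $w:=w_{[\tau,T]}$, so that $\|w\|_2^2\lesssim1/T$.

We begin with $\widetilde\theta_T$. For $i=1,2$, put
\[
\widehat P_i:=\int w(t)\one\{\bar X_t\ge y_i\}\dd t,\qquad P_i(\theta):=\E[\widehat P_i]=\Phi\Big(\frac{\mu-y_i}{s_\alpha}\Big),
\]
where $\Phi$ is the standard normal distribution function. The statistics $\widehat P_i$ are functions of the record because $y_i\in\Lambda$. Solving the two equations for $s_\alpha$ and $\mu$ shows that $|\theta-\theta'|\lesssim|P(\theta)-P(\theta')|$ on $\Theta$. Let $\widetilde\theta_T$ be a Borel choice of minimizer of $|P(\cdot)-\widehat P|$ over $\Theta$. Then $|\widetilde\theta_T-\theta|\lesssim|\widehat P-P(\theta)|$, and
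\begin{equation}\label{pilot}
\E[|\widetilde\theta_T-\theta|^2]\lesssim T^{-1},\qquad\mathbb P[|\widetilde\theta_T-\theta|>1/\log T]\lesssim e^{-cT/\log^4T}.
\end{equation}
The first bound follows from \eqref{var}. For the second, enclose each indicator between two $z^{-1}$-Lipschitz functions whose stationary means differ by $O(z)$. By \eqref{hstar}, their weighted time averages have gradients of norm $O(z^{-1}T^{-1/2})$. Gaussian concentration gives $\mathbb P[|\widehat P-P(\theta)|>Cz]\lesssim e^{-cTz^4}$, and we take $z$ to be a small multiple of $1/\log T$.

Take $q$ and $e$ from Proposition~\ref{prop:recon}, and let $b(\theta):=\int e\varphi_\theta\dd x$. The derivatives of $b$ with respect to $\mu$ and $s_\alpha$ are $a_1(e)/s_\alpha$ and $\sqrt2a_2(e)/s_\alpha$. Thus $|\partial_\theta b(\theta)|^2\lesssim D_\theta$ by \eqref{recon}. Define $\widehat\mu_T$ by truncating
\[
\int w(t)q(\bar X_t)\dd t+b(\widetilde\theta_T).
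\]
Before truncation, the error is
\[
\int w(t)Z_t\dd t-\int w(t)\big(e(\bar X_t)-b(\theta)\big)\dd t+\big(b(\widetilde\theta_T)-b(\theta)\big).
\]
Since $f_\alpha\le\sigma^2c_H\alpha^{-2}|\lambda|^{1-2H}$, \eqref{weights} bounds the second moment of the first term by $v_{T-\tau}(\alpha)=(1+o(1))v_T(\alpha)$. That of the second term is $O(D_\theta/T)$ by \eqref{var} and \eqref{recon}. On the event $|\widetilde\theta_T-\theta|\le1/\log T$, the square of the third term is $O((D_\theta+T^{-2})|\widetilde\theta_T-\theta|^2)$ by \eqref{stable}. This term is always bounded, so its second moment is $O(D_\theta/T+T^{-3})$ by \eqref{pilot}. Minkowski's inequality gives the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:alpha}}
We again work with $\bar X$. Fix lags $0=u_0<\dots<u_n$ and a function $k(\lambda)=\sum_jk_j\cos(u_j\lambda)$ such that $C_k:=\int k\,\partial_\alpha f_{\alpha_0}\dd\lambda\ne0$. In this proof, limits are taken for fixed $k$ and are uniform over $|\theta-\theta_0|\le2/\log T$. Put
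\[
A[g]:=\frac1{T-u_n-\tau}\int_\tau^{T-u_n}\sum_jk_j\big(g(\bar X_t)-\mu_0\big)\big(g(\bar X_{t+u_j})-\mu_0\big)\dd t.
\]
The Wick formula, \eqref{cov} and Plancherel's identity give
\[
\E[A[\mathrm{id}]]=\int kf_\alpha\dd\lambda+k(0)(\mu-\mu_0)^2,\qquad T\,\Var[A[\mathrm{id}]]\to4\pi\int k^2f_{\alpha_0}^2\dd\lambda.
\]

The difference $A[q]-A[\mathrm{id}]$ is the time average of a function $G$ of the nondegenerate Gaussian vector $(\bar X_{t+u_j})_{j\le n}$. By \eqref{recon}, \eqref{stable} and $p>4$, we have $\E[G^2]\to0$. The correlation between functions of two standard Gaussian vectors is at most the largest absolute row or column sum of their cross-covariance matrix \cite[Lemma 1]{Arc}. Together with \eqref{cov}, this gives $\Var[A[q]-A[\mathrm{id}]]=o(1/T)$. Also, $\partial_\theta\E[G]$ is the covariance of $G$ with the score of the vector, so it tends to zero. Hence the gradient of $\bar A(\theta):=\E[A[q]]$ tends to $(C_k,0)$.

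Let $\widetilde\alpha_T$ be the first coordinate of $\widetilde\theta_T$, and define $\widehat\alpha_T$ by truncating $\widetilde\alpha_T+(A[q]-\bar A(\widetilde\theta_T))/C_k$. If $|\theta-\theta_0|$ and $|\widetilde\theta_T-\theta|$ are at most $1/\log T$, the error before truncation is
\[
(A[q]-\bar A(\theta))/C_k+o(1)|\widetilde\theta_T-\theta|.
\]
By \eqref{pilot}, $T$ times the maximal risk is at most $4\pi C_k^{-2}\int k^2f_{\alpha_0}^2\dd\lambda+o(1)$. By uniqueness of Fourier transforms, cosine polynomials are dense among the even functions of $L^2(f_{\alpha_0}^2\dd\lambda)$. The infimum of the bound over $k$ is therefore
\[
4\pi\Big(\int(\partial_\alpha\log f_{\alpha_0})^2\dd\lambda\Big)^{-1}=4\pi\Big(\int\frac{4\alpha_0^2}{(\alpha_0^2+\lambda^2)^2}\dd\lambda\Big)^{-1}=2\alpha_0.
\]
Finally, $\widehat\alpha_T\widehat\mu_T-\gamma=\mu(\widehat\alpha_T-\alpha)+\widehat\alpha_T(\widehat\mu_T-\mu)$. The last term is $o(T^{-1/2})$ in $L^2$ by Theorem~\ref{thm:upper} and \eqref{stable}, and $2\alpha_0\mu_0^2=2\gamma_0^2/\alpha_0$. \qed

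\subsection{Proof of Proposition~\ref{prop:invisible}}\label{sec:invisible}
Far from its mean the process is quickly pulled back, so only small scales can be used there. We therefore work with the $1$-Lipschitz function
\[
d_*(x):=d(x)\wedge\frac1{1+|x|},\qquad D_*:=\int d_*^p\varphi_\theta\dd x.
\]

\underline{Step 1: $D_\theta\lesssim D_*$.} Let $u:=\inf\{x\ge0:d(x)\ge1/(1+x)\}$. On $[0,u)$ we have $d=d_*$. Suppose that $u<\infty$, and put $l:=1/(1+u)$. Then $d_*(u)=l$. Also $d(u)\le Kl$, because $d(u)=l$ if $u>0$, and $d(0)\le K$. Thus $d(u+y)\le Kl+y$ for $y\ge0$, while $d_*\ge l/2$ on $[u,u+l/2]$. By \eqref{dens},
\[
\int_u^\infty d^p\varphi_\theta\dd x\lesssim l^{p+1}\varphi_\theta(u)\lesssim\int_u^{u+l/2}d_*^p\varphi_\theta\dd x.
\]
The negative half-line is treated in the same way.

\underline{Step 2: the perturbation.} For $k\ge0$, set $\eps_k:=2^{-k}$ and $\ell_k:=(\eta\eps_k)^{1/H}$, where the constant $\eta\in(0,1/2]$ is chosen below. Fix a smooth $\psi\ge0$, supported in $[0,2]$, with $\sum_{j\in\mathbb Z}\psi(\cdot-j)=1$. Fix a Lipschitz function $\rho:[0,\infty)\to[0,1]$ that equals $1$ on $[1/4,2]$ and vanishes outside $(1/8,4)$. For $i=(k,j)$, write $\eps_i:=\eps_k$ and $\ell_i:=\ell_k$, and define
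\begin{align*}
I_i&:=[j\ell_k,(j+2)\ell_k],&\psi_i(t)&:=\chi(t-\tau)\psi(t/\ell_k-j),\\
F_i(\omega)&:=\min_{t\in I_i}\rho\big(d_*(\omega_t)/\eps_i\big),&A_i&:=\{\omega:\eps_i/8\le d_*(\omega_t)\le4\eps_i\text{ for all }t\in I_i\}.
\end{align*}
Note that $|I_i|\le1$. The functional $F_i$ is $C\eps_i^{-1}$-Lipschitz for the supremum norm on $I_i$, and it vanishes outside the closed set $A_i$. Hence, almost surely,
\begin{equation}\label{local}
|\partial_hF_i|\lesssim\eps_i^{-1}\one_{A_i}\sup_{I_i}|h|,\qquad h\in\HH.
\end{equation}

By stationarity, $m_k:=\E[F_{(k,j)}]$ does not depend on $j$. We claim that, for a suitable $\eta$,
\begin{equation}\label{mk}
m_k\ge\tfrac12\,\mathbb P[\eps_k/2<d_*(\bar X_0)\le\eps_k].
\end{equation}
Write $\bar X_t-\bar X_0=(r(t)-1)Z_0+Z'_t$, where $Z'$ is independent of $Z_0$. By Jensen's inequality and the Sudakov-Fernique comparison with $\sigma B^H$,
\[
\E\sup_{[0,2\ell_k]}|Z'_t|\le\E\sup_{[0,2\ell_k]}|Z_t-Z_0|\lesssim\ell_k^H.
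\]
On the event in \eqref{mk} we have $|Z_0|\lesssim1/\eps_k$ by the definition of $d_*$. There, \eqref{cov} gives
\[
\E\Big[\sup_{[0,2\ell_k]}|\bar X_t-\bar X_0|\Bigm|\bar X_0\Big]\lesssim\ell_k^{2H}/\eps_k+\ell_k^H\lesssim\eta\eps_k.
\]
Fix $\eta$ so small that the left side is at most $\eps_k/8$. With conditional probability at least $1/2$, the supremum is then at most $\eps_k/4$, in which case $F_{(k,0)}=1$. This proves \eqref{mk}.

By \eqref{mk}, there is a finite $k_0$ such that $M:=\sum_{k\le k_0}\eps_k^pm_k\ge D_*/4$. From now on, $i=(k,j)$ ranges over the finitely many pairs with $k\le k_0$ and $I_i\cap[0,T]\ne\emptyset$. Put
\[
V:=\sum_i\eps_i^pF_i\psi_i,\qquad U:=V-\E V,\qquad g:=\E V/M,\qquad Y:=\delta(U)/M.
\]
The translates of $\psi$ sum to one at each scale, so $g(t)=\chi(t-\tau)$ on $[0,T]$. Since $U$ is centered, \eqref{div} shows that $Y$ is orthogonal to every $W(h)$. Moreover, $W(g)+Y=\delta(V)/M$.

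\underline{Step 3: the perturbation is invisible.} We show that $\E[G\,\delta(F_i\psi_i)]=0$ for each $i$ and each bounded $\GG$-measurable $G$. We may assume that $\psi_i\ne0$. Write $\bar X=X^\perp+\xi\psi_i$, where $\xi:=W(\psi_i)/\|\psi_i\|_\HH^2$ is independent of $X^\perp$. The density $n$ of $\xi$ satisfies $n'(u)=-\|\psi_i\|_\HH^2\,u\,n(u)$. Condition on $X^\perp=\omega$ and let $\phi(u):=F_i(\omega+u\psi_i)$, a bounded nonnegative Lipschitz function. The conditional expectation of $G\,\delta(F_i\psi_i)$ is
\begin{equation}\label{line}
-\int_\R G(\omega+u\psi_i)\,(\phi n)'(u)\dd u.
\end{equation}

If $\phi(u)>0$, the path $\omega+u\psi_i$ stays at distance at least $\eps_i/8$ from $\Lambda$ on $I_i$. The function $\psi_i$ vanishes outside $I_i$ and on $[0,\tau]$, so a small change of $u$ produces an equivalent path. Thus $G(\omega+u\psi_i)$ is constant on each component of the open set $\{\phi>0\}$. The function $\phi n$ tends to zero at both ends of a component, so each component contributes zero to \eqref{line}. On $\{\phi=0\}$ we have $(\phi n)'=0$ almost everywhere. Hence \eqref{line} vanishes, and $\E[\delta(V)\mid\GG]=0$.

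\underline{Step 4: the cost of the perturbation.} Since $M\gtrsim D_*\gtrsim D_\theta$, it remains to prove
\begin{equation}\label{cost}
\E[\delta(U)^2]\lesssim TD_*.
\end{equation}
Call $i$ \emph{active at $t$} if $t\in I_i$ and $A_i$ occurs. In that case $d_*(\bar X_t)/4\le\eps_i\le8d_*(\bar X_t)$. This leaves at most six values of $k$, and three values of $j$ for each. So at most $18$ indices are active at any time, and
\begin{equation}\label{overlap}
\sum_i\eps_i^a\one_{A_i}\one_{I_i}(t)\lesssim d_*(\bar X_t)^a\,\one_{[-1,T+1]}(t),\qquad a\in\{p-1,p\}.
\end{equation}
Our choice of $p$ gives $\eps_i^{2p-2}\asymp\eps_i^p\ell_i$. Integrating \eqref{overlap} with $a=p$, we obtain
\begin{equation}\label{count}
\E\sum_i\eps_i^{2p-2}\one_{A_i}\lesssim TD_*.
\end{equation}
By \eqref{div} and \eqref{norm}, there are three terms to estimate.

\emph{High frequencies.} The sum representing $V(s)-V(t)$ has at most $36$ nonzero terms. Therefore $\mathcal E(V)\le36\sum_i\eps_i^{2p}\one_{A_i}\mathcal E(\psi_i)$. The functions $u\mapsto\psi_i(\ell_i(j+u))$ are supported in $[0,2]$ and uniformly bounded in $C^1$. By scaling, $\mathcal E(\psi_i)\lesssim\ell_i^{-2H}\asymp\eps_i^{-2}$. As $\mathcal E$ is a nonnegative quadratic form, \eqref{count} gives
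\[
\E[\mathcal E(U)]\le\E[\mathcal E(V)]\lesssim TD_*.
\]

\emph{Low frequencies.} We have $|\widehat\psi_i|\le\ell_i$, and $\sup_{I_i}|h|\le h^*(t)$ for $t\in I_i$. By \eqref{local} and \eqref{overlap},
\[
|\partial_h\widehat V(\lambda)|\lesssim\sum_i\eps_i^{p-1}\ell_i\one_{A_i}\sup_{I_i}|h|\lesssim\int_{-1}^{T+1}d_*(\bar X_t)^{p-1}h^*(t)\dd t.
\]
Apply the Cauchy-Schwarz inequality and \eqref{hstar}, and then the Poincar\'e inequality to the real and imaginary parts of $\widehat V(\lambda)$. Since $d_*\le1$ and $2p-2\ge p$,
\[
\E[|\widehat U(\lambda)|^2]\lesssim\E\int_{-1}^{T+1}d_*(\bar X_t)^{2p-2}\dd t\lesssim TD_*.
\]
This is uniform in $\lambda$, and $|\lambda|^{2H-1}$ is integrable on $[-1,1]$. With the previous bound, we get $\E\|U\|_\HH^2\lesssim TD_*$.

\emph{The double sum in \eqref{div}.} By \eqref{local}, the product $\eps_i^p\eps_{i'}^p\,\partial_{\psi_{i'}}F_i\,\partial_{\psi_i}F_{i'}$ vanishes unless $i$ and $i'$ are active at a common time. In that case their intervals meet and $\eps_{i'}/\eps_i\in[1/32,32]$. For each $i$ there are $O(1)$ such indices $i'$, and each product is $O(\eps_i^{2p-2}\one_{A_i})$. By \eqref{count}, the double sum is $O(TD_*)$. This proves \eqref{cost}. \qed

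\subsection{Proof of Proposition~\ref{prop:recon}}\label{sec:recon}
The derivative of the identity map is Lebesgue measure. We replace it by a signed measure carried by $\Lambda$, using quadrature rules of high order.

\underline{Step 1: a decomposition of the line.} Let $m:=\lfloor1/(2H)\rfloor+1$. Call an interval $I=[a,b)$ \emph{full} if each of its $2m+1$ equal half-open subintervals meets $\Lambda$. If $I$ is not full, then
\begin{equation}\label{notfull}
\int_Id^p\dd x\gtrsim|I|^{p+1}.
\end{equation}
If $I$ is full, choose a point of $\Lambda$ in each odd-numbered subinterval. These $m+1$ points are separated by at least $|I|/(2m+1)$. Integrating their Lagrange polynomials over $I$ gives a signed measure $\nu_I$ on these points. It has total variation $O(|I|)$ and agrees with Lebesgue measure $\mathrm{Leb}_I$ on polynomials of degree at most $m$.

Partition $\R$ into the cells $[\sqrt j,\sqrt{j+1})$ and $[-\sqrt{j+1},-\sqrt j)$, $j\ge0$. Their lengths lie between $\frac12(1+\sqrt j)^{-1}$ and $(1+\sqrt j)^{-1}$. By \eqref{dens}, $\varphi_\theta$ varies by a bounded factor on each cell. Let $u_+\ge0$ be the left endpoint of the first cell to the right of $0$ that is not full. Let $u_-\le0$ be the right endpoint of the first such cell to the left. If there is no such cell, set $u_\pm=\pm\infty$ and omit the corresponding terms below.

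Start from the cells in $[u_-,u_+)$, which are all full. Bisect an interval if both of its halves are full, stop otherwise, and repeat. Let $\mathcal W$ be the family of intervals at which the procedure stops. They are disjoint and full. Each has a half that is not full, so each satisfies \eqref{notfull}. A point of $\Lambda_0:=[u_-,u_+)\setminus\bigcup\mathcal W$ lies in arbitrarily short full intervals. Since $\Lambda$ is closed, $\Lambda_0\subset\Lambda$.

\underline{Step 2: the function $q$.} For $I\in\mathcal W$ and for the two tails, define
\[
e_I(x):=(\mathrm{Leb}_I-\nu_I)((-\infty,x]),\qquad e_+(x):=(x-u_+)\vee0,\qquad e_-(x):=(x-u_-)\wedge0.
\]
The function $e_I$ vanishes outside $I$ and is $O(|I|)$. Put $e:=e_++e_-+\sum_Ie_I$ and $q:=\mathrm{id}-e$. Then $|e(x)|\lesssim1+|x|$. For $x<x'$,
\[
q(x')-q(x)=\mathrm{Leb}(\Lambda_0\cap(x,x'])+\sum_{I\in\mathcal W}\nu_I((x,x']).
\]
If $Q_\Lambda(x)=Q_\Lambda(x')$, then $(x,x']$ does not meet $\Lambda$, and so $q(x)=q(x')$.

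\underline{Step 3: the estimates.} Let $\iota$ range over $\mathcal W\cup\{+,-\}$. Each $e_\iota$ is the $m$-th weak derivative of a function $G_\iota$, namely
\[
G_I(x):=\frac1{m!}\int_{(-\infty,x]}(x-y)^m(\mathrm{Leb}_I-\nu_I)(\mathrm dy),\qquad G_\pm:=\frac{e_\pm^{m+1}}{(m+1)!}.
\]
By exactness of the quadrature, $G_I$ vanishes outside $I$, and it is $O(|I|^{m+1})$. Thus functions with different indices are carried by disjoint sets. Put
\[
l_I:=|I|,\quad\varrho_I:=\int_I\varphi_\theta\dd x,\qquad l_\pm:=\frac1{1+|u_\pm|},\quad\varrho_\pm:=l_\pm\varphi_\theta(u_\pm).
\]
Using \eqref{dens} for the tails, we have, for $a\in\{2,p\}$,
\begin{equation}\label{pieces}
\int|e_\iota|^a\varphi_\theta\dd x\lesssim l_\iota^a\varrho_\iota,\qquad\int G_\iota^2\varphi_\theta\dd x\lesssim l_\iota^{2m+2}\varrho_\iota,\qquad\sum_\iota l_\iota^p\varrho_\iota\lesssim D_\theta.
\end{equation}
The last bound is \eqref{notfull}, applied to the intervals of $\mathcal W$ and to the two cells that define $u_\pm$. The first inequality in \eqref{recon} follows.

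Gaussian integration by parts gives
\[
a_n(e_\iota)=s_\alpha^{-m}\sqrt{(n+1)\cdots(n+m)}\;a_{n+m}(G_\iota).
\]
Fix $j\ge0$. Apply Bessel's inequality to the sum of the $e_\iota$ with $l_\iota\ge2^{-j}$, and to the sum of the $G_\iota$ with $l_\iota<2^{-j}$. By \eqref{pieces},
\[
\sum_{4^j\le n<4^{j+1}}a_n(e)^2\lesssim\sum_{l_\iota\ge2^{-j}}l_\iota^2\varrho_\iota+4^{jm}\sum_{l_\iota<2^{-j}}l_\iota^{2m+2}\varrho_\iota.
\]
Multiply by $2^{-j/H}$ and sum over $j$. Since $2m>1/H$,
\[
\sum_{j:\,2^{-j}\le l}2^{-j/H}\lesssim l^{1/H},\qquad\sum_{j:\,2^{-j}>l}2^{j(2m-1/H)}\lesssim l^{1/H-2m}.
\]
We conclude that $\sum_{n\ge1}n^{-1/(2H)}a_n(e)^2\lesssim\sum_\iota l_\iota^{2+1/H}\varrho_\iota\lesssim D_\theta$. \qed

\end{document}
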